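\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\tL}{\tilde{L}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\dF}{\delta_{\mathrm{PFR}}}
\newcommand{\dI}{\delta_{\mathrm{PIR}}}
\newcommand{\dFl}{\delta^{\mathrm{lin}}_{\mathrm{PFR}}}
\newcommand{\dIl}{\delta^{\mathrm{lin}}_{\mathrm{PIR}}}
\allowdisplaybreaks

\begin{document}

\title{The Price of Private Function Retrieval\\ from Linearly Coded Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private function retrieval (PFR) a user downloads a secret linear combination of $M$ messages from non-colluding databases. For replicated and MDS coded storage this is known to cost no more than private information retrieval (PIR) of one message. We show that the equality fails for general linear storage codes, for every $M\ge2$ and over every finite field. Call $1/R-1$ the overhead of a scheme of rate $R$. For every linear storage code, the optimal PFR overhead is at most
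$\gamma_M=\big(1-(1-1/M)^{M-1}\big)^{-1}$
times the optimal overhead of linear PIR schemes. Over large fields no smaller constant works for all codes, even if the PFR scheme may be nonlinear. For two messages the constant is $2$, and the PIR scheme need not be linear either. The converse rests on the finite field Kakeya theorem. Finally, for two messages stored by an $(N,K)$ Reed--Solomon code with $N\ge2K\ge4$, where cyclically adjacent databases collude, we find the large-field limit of the best linear PFR rate and show that it is strictly below the PIR capacity.
\end{abstract}

\section{Introduction}
Private information retrieval (PIR) lets a user fetch one of $M$ messages from several databases so that no single database learns which one \cite{Chor,SJ-PIR}. In private function retrieval (PFR) the user fetches a linear combination of the messages, and its coefficients must stay hidden \cite{MM,SJ-PC}. Over $\F$ the number of possible demands thus grows from $M$ to $(q^M-1)/(q-1)$. Sun and Jafar \cite{SJ-PC} showed that for replicated databases the capacity nevertheless does not change.

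Obead and Kliewer \cite{OK} carried this phenomenon over to coded storage. Their PFR scheme for MDS codes attains the coded PIR capacity of Banawan and Ulukus \cite{BU}. Obead, Lin, Rosnes, and Kliewer \cite{OLRK1,OLRK2} then proved the same equality for the class of codes introduced in \cite{Kumar}, which consists of the linear codes that have a family of information sets covering all databases equally often. These are the closest results to ours. They suggest a general principle, since a linear storage code treats a linear combination of messages exactly as it treats a message. Is linear computation free on every linearly coded system? We know of no earlier counterexample.

In this paper we show that it is not, and we determine the worst-case price. We measure a scheme by its overhead, the number of extra symbols downloaded per desired symbol. First, we convert any linear PIR scheme, for any linear storage code, into a PFR scheme whose overhead is larger by a factor of at most
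\begin{equation}\label{eq:gamma}
\gamma_M=\frac{1}{1-(1-1/M)^{M-1}} .
\end{equation}
For two messages the bound also holds for nonlinear PIR schemes. Second, we construct codes on which, over large fields, every PFR scheme pays a factor arbitrarily close to $\gamma_M$. Other members of the same family give a strict gap over every field. One of them is a $(10,4)$ code that has two-message PIR capacity $24/35$ and PFR capacity at most $19/28$. Third, for linear schemes and two messages, we show that Reed--Solomon codes also lose the equality once neighboring databases collude.

The PFR converses in \cite{SJ-PC,OLRK1,OLRK2} use only linearly independent demands, so they cannot separate PFR from PIR. Our converse uses the dependencies. Roughly, answers that reveal much about all undesired functions must reveal about as much about the desired one. For arbitrary answers this follows from the finite field Kakeya theorem \cite{DKSS}, in an entropy form that is essentially due to Green and Ruzsa \cite{GR}.

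\section{Problem Statement}
We write $[a:b]$ for $\{a,\dots,b\}$ and assume $M\ge2$ throughout.

\subsection{System Model}
The messages $W_1,\dots,W_M$ are independent uniform $\tL\times K$ matrices over $\F$. The storage code has a generator matrix $[\g_1\ \cdots\ \g_N]$ of rank $K$, not necessarily MDS, and database $j$ stores $W_1\g_j,\dots,W_M\g_j$. An \emph{information set} is a set of $K$ databases with linearly independent columns. Let $\mathcal V$ contain one nonzero vector from each line through the origin of $\F^M$, and put $\tW_v=\sum_m v_mW_m$.

A user with demand $v\in\mathcal V$ draws queries $Q_1,\dots,Q_N$ independently of the messages. Database $j$ returns an answer $A_j$, which is an arbitrary function of $Q_j$ and its contents. Privacy requires that the distribution of each $Q_j$ does not depend on $v$. Correctness requires that, for each $v$, the user recovers $\tW_v$ with an error probability that vanishes as $\tL\to\infty$. PIR is the same problem with the demands restricted to the unit vectors.

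All entropies that concern a scheme are conditioned on the queries and divided by $\tL\log q$, so a message has entropy $K$. We omit the $o(1)$ terms that come from Fano's inequality. The download, rate, and overhead of a scheme are
\begin{equation}
D=\sum_{j=1}^N H(A_j),\qquad R=\frac KD,\qquad \delta=\frac1R-1 .
\end{equation}
We denote the infima of the achievable overheads by $\dF$ and $\dI$. The capacities are $1/(1+\dF)$ and $1/(1+\dI)$, and clearly $\dI\le\dF$. Two standard facts will be used.
\begin{itemize}
\item[(F1)] For fixed $w\in\mathcal V$, the entropy $H(A_j|\tW_w)$ is determined by the distribution of $Q_j$. Hence it does not depend on the demand.
\item[(F2)] Code symbols with linearly independent columns are independent, also given $\tW_w$. Indeed, after a change of basis $\tW_w$ is one of $M$ independent messages.
\end{itemize}

\subsection{Linear Schemes}
Let $U=\F^{\tL}$. An element $\xi\in\F^M\otimes U$ specifies a linear combination of the $M\tL$ message rows. Database $j$ can compute the $j$-th code symbol of this combination, and we then say that it \emph{evaluates} $\xi$. A scheme is \emph{linear} if each query specifies a subspace $Q_j\subseteq\F^M\otimes U$, the answer is the evaluation of a basis of $Q_j$, and decoding is free of error. The last condition means that
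\begin{equation}\label{eq:lindec}
\F^K\otimes v\otimes U\subseteq\sum_j\g_j\otimes Q_j .
\end{equation}
For such a scheme $D=\mathbb E\sum_j\dim Q_j/\tL$. We write $\dFl$ and $\dIl$ for the infima of the overheads of linear schemes.

\section{Overhead of Linearly Coded PFR}
\begin{theorem}\label{thm:upper}
For every linear storage code, every field $\F$, and every $M\ge2$,
\begin{equation}\label{eq:upper}
\dF\le\dFl\le\gamma_M\,\dIl .
\end{equation}
For $M=2$ we have $\dIl=\dI$, and hence $\dI\le\dF\le2\dI$.
\end{theorem}

The matching codes $\mathcal C(h,n,r)$ depend on $M$ and on integers $h,n,r\ge2$. Put $s=(h-1)(n-1)$. A message row consists of the $K=h+Ms$ symbols
\[
z_i\quad(i\in[1:h]),\qquad x_{i,l,k}\quad(i\in[1:h-1],\ l\in[1:n-1],\ k\in[1:M]).
\]
Define
\[
y_{i,l}=\sum_{k=1}^Mx_{i,l,k}\quad(i<h,\ l<n),\qquad
y_{h,l}=-\sum_{i<h}y_{i,l}\quad(l<n),\qquad y_{i,n}=0 .
\]
There are $hn$ \emph{outer} databases, arranged in $h$ groups. Database $l$ of group $i$ stores $z_i+y_{i,l}$. In addition, each symbol $x_{i,l,k}$ is replicated on $r$ \emph{inner} databases, which store nothing else. The generator matrix has entries $0,\pm1$, so the code is defined over every field.

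\begin{theorem}\label{thm:lower}
Let $\rho=1-\frac{n-1}{hn}$ and $\eta=\frac{Ms}{r-1}$. For the code $\mathcal C(h,n,r)$ over any field,
\begin{align}
K\dIl&\le h(\rho+\rho^2+\dots+\rho^{M-1})+\eta,\label{eq:pirach}\\
K\dFl&\le h(M-1)+\eta.\label{eq:pfrach}
\end{align}
Conversely, for arbitrary PFR schemes,
\begin{align}
K\dF&\ge h(M-1)&&\text{if }h=M^2-M+1,\label{eq:conva}\\
K\dF&\ge h(M-1)-(M-1)s\log_q2&&\text{if }h=M.\label{eq:convb}
\end{align}
\end{theorem}

\begin{corollary}\label{cor}
Let $M\ge2$.
\begin{enumerate}
\item Over every finite field there is a linear storage code whose PFR capacity is strictly smaller than its PIR capacity.
\item The supremum of $\dF/\dIl$ over all finite fields and linear storage codes is $\gamma_M$. For $M=2$, the supremum of $\dF/\dI$ is $2$.
\end{enumerate}
\end{corollary}
\begin{proof}
For 1), take $h=M^2-M+1$ and $r$ large, and compare \eqref{eq:pirach} with \eqref{eq:conva}, using $\rho<1$. For 2), take $h=M$, let $q$ and $r$ tend to infinity, and then let $n$ tend to infinity. The right side of \eqref{eq:convb} tends to $M(M-1)$. Since $\rho\to1-1/M$, the right side of \eqref{eq:pirach} tends to $M(M-1)/\gamma_M$. Theorem~\ref{thm:upper} gives the opposite bound.
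\end{proof}

\begin{remark}
The constant decreases from $\gamma_2=2$ and $\gamma_3=9/5$ to the limit $e/(e-1)\approx1.58$. Retrieving the $M$ messages by separate runs of a PIR scheme multiplies the download by $M$. Theorem~\ref{thm:upper} replaces this factor by at most $2$, for every linear code and every linear PIR scheme.
\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} determines the PFR capacity in the limit $r\to\infty$ (together with $q\to\infty$ if $h=M$). It equals $K/(K+h(M-1))$. As the proof of \eqref{eq:pfrach} shows, an optimal user simply downloads the symbols $z_i$ of all $M$ messages.
\end{remark}

\begin{remark}
The gap is not confined to rates near one. For $h=M$ and $n=2$ we have $K=M^2$, and the PFR capacity tends to $M/(2M-1)$ as $r,q\to\infty$. For $M=2$ this is $2/3$, while the PIR rate given by \eqref{eq:pirach} tends to $8/11$. As $M$ grows, these two limits approach $1/2$ and $1/(3-2e^{-1/2})\approx0.56$.
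\end{remark}

\begin{remark}
For $M\ge3$ we do not know whether \eqref{eq:upper} holds with $\dF$ on the left and $\dI$ in place of $\dIl$.
\end{remark}

\section{Proof of Theorem~\ref{thm:upper}}
Fix a linear PIR scheme with download $D$. For $J\subseteq[1:M]$ let $Q_j|_J$ be the projection of $Q_j$ onto $\F^J\otimes U$. It describes the answer when the messages outside $J$ are zero. By privacy, the quantity $\mathbb E\sum_j\dim Q_j|_J/\tL$ does not depend on the demand. Let $D_m$ be its average over all $J$ of size $m$. Then $D_M=D$. Taking $J=\{\theta\}$ and the demand $\theta$ in \eqref{eq:lindec} shows that $D_1\ge K$.

For each $m\in[2:M]$ we construct a linear PFR scheme with download at most
\begin{equation}\label{eq:conv}
D_m+(M-1)(D_m-D_{m-1}).
\end{equation}
The idea is to replace the undesired messages by uniformly random masks, as used in \cite{Chor}. Whatever the masks fail to cover is downloaded for all messages.

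\subsection{Query generation}
Choose a uniform $m$-set $J$, a uniform $\theta\in J$, and PIR queries for the demand $\theta$. With $\mathbf e_\theta$ the unit vector, let
\[
P_j=\{p\in U:\ \mathbf e_\theta\otimes p\in Q_j|_J\}.
\]
Then $\mathbf e_\theta\otimes P_j$ is the kernel of the projection $Q_j|_J\to Q_j|_{J\setminus\{\theta\}}$. Since $J\setminus\{\theta\}$ is a uniform $(m-1)$-set, the mean of
\begin{equation}\label{eq:real}
\frac1{\tL}\sum_j\big(\dim Q_j|_J+(M-1)\dim P_j\big)
\end{equation}
is \eqref{eq:conv}. Fix, publicly, one realization of $J$, $\theta$, and the queries for which \eqref{eq:real} is at most its mean. For each $j$, fix a basis $\xi_{j,1},\xi_{j,2},\dots$ of a complement of $\mathbf e_\theta\otimes P_j$ in $Q_j|_J$.

A user with demand $v$ draws a linear map $\phi:\F^J\otimes U\to\F^M\otimes U$. It satisfies $\phi(\mathbf e_\theta\otimes p)=v\otimes p$ for all $p\in U$ and is uniformly random on $\F^{J\setminus\{\theta\}}\otimes U$. Database $j$ is asked to evaluate all $\phi(\xi_{j,i})$ and a fixed basis of $\F^M\otimes P_j$. The normalized number of evaluations is \eqref{eq:real}.

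\subsection{Correctness (decodability)}
The map $\phi$ defines virtual messages $W'_i$, $i\in J$: the row of $W_i'$ with unit vector $p\in U$ is the combination of message rows specified by $\phi(\mathbf e_i\otimes p)$. Put $W'_i=0$ for $i\notin J$. Then $W'_\theta=\tW_v$. The answer of database $j$ determines its evaluation of every element of $\phi(Q_j|_J)$. As all rows are encoded by the same matrix, this is the PIR answer of database $j$ for the virtual messages. The PIR decoder makes no errors, so it returns $\tW_v$.

\subsection{Privacy}
For fixed $j$, the projections of the $\xi_{j,i}$ onto $\F^{J\setminus\{\theta\}}\otimes U$ are linearly independent. Hence the vectors $\phi(\xi_{j,i})$ are independent and uniform, whatever $v$ is. The rest of the query is constant.

\subsection{Download}
Put $D^*=K(1+\dFl)$. We have shown that $D^*\le MD_m-(M-1)D_{m-1}$, that is,
\[
D^*-D_m\le(1-1/M)(D^*-D_{m-1}),\qquad m\in[2:M].
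\]
Iterating and using $D_1\ge K$, we get $D^*-D\le(1-1/M)^{M-1}(D^*-K)$. This is the inequality $D^*-K\le\gamma_M(D-K)$, and \eqref{eq:upper} follows.

\subsection{Two messages}
It remains to show that $\dIl=\dI$ for $M=2$. Let $\mathcal P\subseteq\mathbb R^N$ be the convex hull of the indicator vectors of the information sets, and write $d(S)=\sum_{j\in S}d_j$. We claim that
\begin{equation}\label{eq:two}
K\dI=K\dIl=\min_{d\in\mathcal P}\ \max_{S\text{ information set}}d(S).
\end{equation}

Given any sequence of PIR schemes with vanishing error, let $d_j\in[0,1]$ be the limit of $H(A_j|W_1)$ along a subsequence. By (F1) it does not depend on the demand. Under demand $2$, conditioning on $W_1$ and on the contents of the databases outside a set $T$ gives $d(T)\ge K-\operatorname{rank}\{\g_j:j\notin T\}$. Thus the vector $\mathbf 1-d$ satisfies all rank inequalities of the dual matroid. By Edmonds' theorem \cite{Edmonds}, a nonnegative vector that satisfies the rank inequalities of a matroid is a convex combination of independent sets. Hence $d$ dominates a point of $\mathcal P$. Under demand $1$, (F2) gives $D\ge K+H(A_1,\dots,A_N|W_1)\ge K+d(S)$ for every information set $S$. So $K\dI$ is at least the right side of \eqref{eq:two}.

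Conversely, let $d$ be a rational minimizer. For suitable $\tL$, the vector $\tL d$ is a sum of $\tL$ indicator vectors of information sets. Assign one of these sets to each row of the desired message. This gives database $j$ a list of $d_j\tL$ desired rows. Its list for the other message consists of the rows $1,\dots,d_j\tL$. Choose an information set $S$ greedily, in order of decreasing $d_j$. The databases in $S$ return the symbols of both lists, and the others return the entrywise sum of the two lists. For $j\notin S$, the column $\g_j$ is spanned by columns $\g_i$ with $i\in S$ and $d_i\ge d_j$, so all undesired symbols can be cancelled. Independent random row permutations of the two messages make the scheme private. Its download is $K+d(S)$, which proves \eqref{eq:two}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}
We use two properties of $\mathcal C(h,n,r)$, both immediate from the definition. The symbols $y_{i,l}$ span a space of dimension $s$.
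\begin{itemize}
\item[(P1)] For each $i$, the $(h-1)n$ outer symbols outside group $i$ are linearly independent. They span the same space as all the $y$-symbols together with the $z_{i'}$, $i'\ne i$. Adding any one symbol of group $i$ gives a basis for all outer symbols.
\item[(P2)] For each $k_0$, the symbols $x_{i,l,k}$ with $k\ne k_0$ are linearly independent modulo the span of the outer symbols.
\end{itemize}

\subsection{Achievability}
Each $x$-symbol of $\tW_v$ is retrieved from its $r$ replicas as in \cite{Shah}. One replica returns a uniformly random combination of its contents. Each of the others returns the same combination plus the desired symbol from a different row. This is private for all $v$, and it costs $Ms\frac r{r-1}=Ms+\eta$. Downloading the $z$-symbols of all messages costs $hM$ more, which proves \eqref{eq:pfrach}.

For PIR we treat the outer databases by a variant of the schemes of \cite{Kumar,Zhou}. We work on blocks of $n(n-1)$ rows, and each query has $hn$ slots. By (P1), one database of a group together with all other groups forms a basis for the outer symbols. Assign these $hn$ bases to the slots in a uniformly random order.
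\begin{itemize}
\item For each undesired message independently, choose $n-1$ slots and $n-1$ distinct rows, one for each of these slots, uniformly at random. Every outer database includes that row in that slot.
\item Each outer database lies outside the basis in exactly $n-1$ slots. In each of them it also includes a row of the desired message. In each group, the $n(n-1)$ rows are distributed over these positions by a uniformly random bijection.
\end{itemize}
For each nonempty slot, a database returns the sum of the included symbols.

For every message, desired or not, a database sees an independent uniform set of $n-1$ slots filled with uniform distinct rows. So the scheme is private. In each slot the databases of the basis return interference only, which determines the interference at all outer databases. The user therefore obtains, for every desired row and every $i$, one symbol $z_i+y_{i,l}$. The $y$-symbols are known from the inner databases, so the $z_i$ are recovered. A slot is empty with probability $\rho^M$. The outer download is thus
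\[
\frac{(hn)^2(1-\rho^M)}{n(n-1)}=h\,\frac{1-\rho^M}{1-\rho},
\]
which proves \eqref{eq:pirach}.

\subsection{An entropy inequality}
The Kakeya bound of Dvir, Kopparty, Saraf, and Sudan \cite{DKSS} states that a subset of $\F^d$ that contains a line in every direction has at least $(q/2)^d$ points. The next lemma is an averaged and conditional variant of \cite[Thm.~1.3]{GR}, and we prove it by the method of that paper. In the lemma, entropies are in $q$-ary units and are not normalized.

\begin{lemma}\label{lem:kakeya}
Let $S$ and $T$ be random vectors in $\F^d$ and let $E$ be a discrete random variable. Then
\[
H(S|E)\le\frac1q\sum_{c\in\F}H(T+cS|E)+d\log_q2 .
\]
\end{lemma}
\begin{proof}
By averaging over the values of $E$, we may take $E$ constant. Take independent copies $(S_b,T_b)$, $b\in\F$, and replace $S$, $T$, $d$ by $(S_b)_b$, $(T_b+bS_b)_b$, $qd$. This multiplies both sides by $q$, so we may assume that $H(T+cS)$ has the same value $\beta$ for all $c$.

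Fix $\epsilon>0$ and take $m$ independent copies $(S^m,T^m)$, with $m$ large. By the law of large numbers there are sets $\mathcal T_c$ of size at most $q^{m(\beta+\epsilon)}$ and an event of probability at least $1/2$ with two properties. On the event, $T^m+cS^m\in\mathcal T_c$ for all $c$, and the value taken by $S^m$ has probability at most $q^{-m(H(S)-\epsilon)}$. The set $\mathcal D$ of values of $S^m$ on this event has at least $\frac12q^{m(H(S)-\epsilon)}$ elements.

By a union bound over random translates, $\F^{md}$ is covered by $J\le1+q^{md}\ln(q^{md})/|\mathcal D|$ translates $\mathcal D+\tau_i$. The set $\bigcup_{i,c}(\mathcal T_c+c\tau_i)$ contains a line in direction $\sigma+\tau_i$ for every $\sigma\in\mathcal D$ and every $i$, and hence in every direction. Therefore
\[
(q/2)^{md}\le J\,q^{1+m(\beta+\epsilon)}.
\]
Taking logarithms, dividing by $m$, and letting $m\to\infty$ gives $H(S)\le\beta+d\log_q2+2\epsilon$.
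\end{proof}

\subsection{Converse}
Consider any PFR scheme. Let the demand $v$ be uniform on $\mathcal V$. Given $v$, let $w$ be uniform on $\mathcal V\setminus\{v\}$ and independent of the queries and messages. All quantities below are computed for fixed $(v,w)$ and then averaged.

Let $X$, $Y$, $Z$ collect the $x$-, $y$-, and $z$-symbols of all rows of all messages, and let $X_v$, $Y_v$, $Z_v$ be those of $\tW_v$. Let $A=(A^{(1)},\dots,A^{(h)})$ be the outer answers, listed by groups. Let $B=(B^{(1)},\dots,B^{(M)})$ be the inner answers, where $B^{(k)}$ comes from the databases that store a symbol $x_{i,l,k}$ with last index $k$. Note that $A$ is a function of $(Y,Z)$, that $B$ and $Y$ are functions of $X$, and that $Z$ is independent of $X$. Define
\[
a=\sum_{j\text{ outer}}H(A_j|\tW_v),\qquad t=H(A|\tW_v),\qquad u=H(A|\tW_v,Y),\qquad g=\frac1M\sum_{k}H(B^{(k)}|\tW_v).
\]

\emph{1) Interference.} By correctness, $D\ge H(A,B)=K+H(A,B|\tW_v)$. By (P2) and (F2), the variables $A$ and $B^{(k)}$, $k\ne k_0$, are independent given $\tW_v$. Averaging over $k_0$ gives
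\begin{equation}\label{eq:c1}
D-K\ge t+(M-1)g .
\end{equation}
By (P1) and (F2), for each $i$,
\[
t\ge\sum_{j\text{ outer, not in group }i}H(A_j|\tW_v)+H(A^{(i)}|\tW_v,Y).
\]
Here the last term results from conditioning on the contents of the other groups. The groups are independent given $(\tW_v,Y)$, so summing over $i$ gives
\begin{equation}\label{eq:c2}
ht\ge(h-1)a+u .
\end{equation}

\emph{2) Privacy.} Both $v$ and $w$ are uniform on $\mathcal V$. Hence (F1) gives
\begin{equation}\label{eq:c3}
a=\sum_{j\text{ outer}}H(A_j|\tW_w)\ge H(A|\tW_w,Y)+I(A;Y|\tW_w).
\end{equation}
We bound the two terms on the right.

Given $Y$, the pair $(A,Z)$ is independent of $X$. So $H(Z_v|A,Y)=H(Z_v|A,X)\le H(Z_v|A,B)=0$. Since $H(Z_v|\tW_w,Y)=h$, it follows that
\[
H(A|\tW_w,Y)\ge h+H(A|\tW_v,\tW_w,Y)=h+u-I(A;\tW_w|\tW_v,Y).
\]
Extend $v$ to a uniformly random basis $v,w_2,\dots,w_M$. The $\tW_{w_i}$ are independent given $(\tW_v,Y)$, so their conditional mutual informations with $A$ add up to at most $u$. Up to scaling, each $w_i$ is distributed as $w$. Thus $I(A;\tW_w|\tW_v,Y)\le u/(M-1)$.

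For the second term, $H(Y|\tW_w)=H(Y|Y_w)$ implies $I(A;Y|\tW_w)\ge I(A;Y|Y_w)$. Therefore
\begin{equation}\label{eq:c4}
a\ge h+\frac{M-2}{M-1}\,u+I(A;Y|Y_w).
\end{equation}

\emph{3) Information about $Y$.} We claim that
\begin{equation}\label{eq:c5}
I(A;Y|Y_v)\ge t-u-g .
\end{equation}
Indeed,
\begin{align*}
H(Y|A,Y_v)&\overset{(a)}{=}H(Y|A,X_v)=H(Y|A,B,X_v)+I(B;Y|A,X_v)\\
&\overset{(b)}{\le}H(Y|A,\tW_v)+I(B;Y|X_v)\\
&\overset{(c)}{\le}H(Y|A,\tW_v)+g .
\end{align*}
Here (a) holds because $X_v$ is independent of $(Y,A)$ given $Y_v$. In (b) we use that $(A,B)$ determines $\tW_v$, and that $A$ and $B$ are independent given $(Y,X_v)$. For (c), fix $k$. By (P2), the inner answers other than $B^{(k)}$ are independent of $Y$ given $X_v$. So $I(B;Y|X_v)\le H(B^{(k)}|X_v)=H(B^{(k)}|\tW_v)$, and we average over $k$. Subtracting both sides from $H(Y|Y_v)=H(Y|\tW_v)$ gives \eqref{eq:c5}, since $I(A;Y|\tW_v)=t-u$.

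\emph{4) From $v$ to $w$.} This is the step that has no counterpart in PIR. We have
\begin{align}
I(A;Y|Y_w)&\ge(1-1/M)\,I(A;Y|Y_v),\label{eq:c6}\\
I(A;Y|Y_w)&\ge I(A;Y|Y_v)-s\log_q2.\label{eq:c7}
\end{align}
For \eqref{eq:c6}, use the basis $v+w_2,w_2,\dots,w_M$. Up to scaling, each of its $M$ members is distributed as $w$. The corresponding parts of $Y$ are independent, so $I(A;Y_w)\le I(A;Y)/M$. Now use $I(A;Y|Y_w)=I(A;Y)-I(A;Y_w)$ and $I(A;Y)\ge I(A;Y|Y_v)$.

For \eqref{eq:c7}, note that
\[
I(A;Y|Y_w)-I(A;Y|Y_v)=H(Y_w|A)-H(Y_v|A).
\]
Apply Lemma~\ref{lem:kakeya} with $S=Y_v$, $T=Y_w$, $d=s\tL$, and $E$ consisting of $A$ and the queries. We have $T+cS=Y_{w+cv}$, and up to scaling $w+cv$ is distributed as $w$ when $c$ is uniform. Hence $H(Y_v|A)\le H(Y_w|A)+s\log_q2$.

\emph{5) Conclusion.} Let $h=M^2-M+1$. From \eqref{eq:c4}, \eqref{eq:c5}, and \eqref{eq:c6},
\[
a\ge h-\frac u{M(M-1)}+\frac{M-1}M(t-g).
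\]
Insert this in \eqref{eq:c2}. Since $h-1=M(M-1)$, the terms in $u$ cancel, and we get $ht\ge hM(M-1)+(M-1)^2(t-g)$. As $h-(M-1)^2=M$, this says that $t+\frac{(M-1)^2}{M}g\ge h(M-1)$. With \eqref{eq:c1} it proves \eqref{eq:conva}.

Let $h=M$. From \eqref{eq:c4}, \eqref{eq:c5}, and \eqref{eq:c7},
\[
a\ge M-\frac u{M-1}+t-g-s\log_q2 .
\]
Insert this in \eqref{eq:c2}. The terms in $u$ cancel again, and we get $t+(M-1)g\ge M(M-1)-(M-1)s\log_q2$. With \eqref{eq:c1} it proves \eqref{eq:convb}. \hfill$\blacksquare$

\section{Example}
Let $M=2$ and consider the $(10,4)$ code $\mathcal C(2,2,3)$ over any field. A row is $(x_1,x_2,z_1,z_2)$. With $y=x_1+x_2$, the databases store
\[
x_1,\ x_1,\ x_1,\quad x_2,\ x_2,\ x_2,\quad z_1,\ z_1+y,\quad z_2,\ z_2-y .
\]

\emph{PIR capacity:} Table~\ref{tab} shows the scheme behind \eqref{eq:two} with $\tL=6$. In each line, $a_i$ and $b_i$ denote the symbols that this database holds from the $i$-th permuted row of the desired and the undesired message. The user obtains $24$ symbols from $35$.

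This is optimal. Every information set contains at least two outer databases, so any $d\in\mathcal P$ has total weight $o\ge2$ on them. Any three outer databases and one inner database form an information set. The average weight of these sets is $\frac34o+\frac16(4-o)\ge\frac{11}6$. By \eqref{eq:two}, the PIR capacity is $24/35$.

\begin{table}[ht]
\centering
\caption{Answers of a PIR scheme of rate $24/35$ for the $(10,4)$ code}\label{tab}
\begin{tabular}{|c|c||c|c|}
\hline
Stored symbol & Answer & Stored symbol & Answer\\ \hline
$x_1$ & $a_{1:2},\ b_{1:2}$ & $x_2$ & $a_{1:2}+b_{1:2}$\\
$x_1$ & $a_{3:4}+b_{1:2}$ & $x_2$ & $a_{3:4}+b_{1:2}$\\
$x_1$ & $a_{5:6}+b_{1:2}$ & $x_2$ & $a_{5:6}+b_{1:2}$\\ \hline
$z_1$ & $a_{1:3},\ b_{1:3}$ & $z_2$ & $a_{1:3},\ b_{1:3}$\\
$z_1+y$ & $a_{4:6},\ b_{1:3}$ & $z_2-y$ & $a_{4:6}+b_{1:3}$\\ \hline
\end{tabular}
\end{table}

\emph{PFR over any field:} In the notation of the converse,
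\[
2a-t+u+g\ge4,\qquad a+6g\ge4,\qquad 2t-a-u\ge0,\qquad 2u-a\ge0 .
\]
The first inequality combines \eqref{eq:c4}, \eqref{eq:c5}, and \eqref{eq:c6}. The second follows from $\sum_jH(A_j|\tW_w)\ge K$ and (F1). The third is \eqref{eq:c2}. The fourth holds because the contents of a single outer database are independent of $Y$ given $\tW_v$, so that $H(A^{(i)}|\tW_v,Y)\ge H(A_j|\tW_v)$ for both databases $j$ of group $i$.

Adding the four inequalities with weights $7,2,13,3$ gives $19(t+g)\ge36$. By \eqref{eq:c1}, the PFR capacity is at most $19/28<24/35$. Over $\mathbb F_2$, this loss is caused by the single additional demand $W_1+W_2$.

\emph{PFR over large fields:} By \eqref{eq:convb}, the capacity is at most $4/(6-\log_q2)$. The code has two disjoint information sets, $\{x_1,x_2,z_1,z_2\}$ and $\{x_1,x_2,z_1+y,z_2-y\}$. They can play the two replicated databases in the linear scheme of \cite{SJ-PC}, which has rate $2/3$. So the PFR capacity tends to $2/3$ as $q\to\infty$. In this limit the third replicas of $x_1$ and $x_2$ help retrieval but are useless for computation.

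\section{The Special Case of MDS Codes with Colluding Neighbors}
Without collusion, MDS codes have $\dF=\dI$ by \cite{OK,BU}. PFR from MDS coded colluding databases was introduced by Karpuk \cite{Karpuk}, who adapted the star-product scheme of \cite{FGHK}. Here we take $M=2$ and a Reed--Solomon code, with $\g_j=(1,\alpha_j,\dots,\alpha_j^{K-1})^T$ for distinct $\alpha_j\in\F$. We strengthen privacy as follows: the distribution of each pair $(Q_j,Q_{j+1})$, with indices modulo $N$, does not depend on the demand. In this section all overheads refer to this requirement.

\begin{theorem}\label{thm:ring}
Let $M=2$, $K\ge2$, $N\ge2K$, and $\delta^*=\frac{N+KN-2K}{N(N-1)}$. For a Reed--Solomon code with colluding neighbors,
\begin{equation}\label{eq:ring}
\delta^*-\frac{N}{(N-1)(q+1)}\le\dFl\le\delta^*,
\end{equation}
whereas
\begin{equation}\label{eq:ringpir}
\dIl\le\frac{K^2+1}{NK}=\delta^*-\frac{(K-1)(N-K-1)}{NK(N-1)} .
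\end{equation}
\end{theorem}

\begin{remark}
For $(N,K)=(4,2)$, the best linear PFR rate tends to $3/5$ as $q\to\infty$, while PIR attains $8/13$. Only \eqref{eq:ring} is new. PIR with colluding neighbors was settled for $(4,2)$ by Sun and Jafar \cite{SJ-MDS} and for general parameters by Sun, Tao, Xu, and Zhang \cite{STXZ}; we recall a scheme of their type for completeness. The same papers attain the overhead $\delta^*$ for PIR when any two databases collude, and \cite{STXZ} uses exterior products to design PIR queries for larger coalitions. The scheme below attains $\delta^*$ for all linear functions. The lower bound in \eqref{eq:ring} is proved for linear schemes only.
\end{remark}

Complete the demand $v$ to a basis $v,v'$ of $\F^2$. For $\omega\in U$, let $a_\omega$ and $b_\omega$ be the polynomials of degree less than $K$ whose coefficient vectors are the combination $\omega$ of the rows of $\tW_v$ and of $\tW_{v'}$, respectively. Database $j$ can compute their values at $\alpha_j$.

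\subsection{The PIR scheme}
Let $\tL=N$, and let $(f_i)$ and $(e_i)$ be independent uniform bases of $U$. Database $j$ receives the list $f_j,\dots,f_{j+K-1}$ (indices modulo $N$) for the desired message and the list $e_1+\alpha_je_2,e_3,\dots,e_{K+1}$ for the other one. Every list is shuffled independently. For either message, two neighbors see $K+1$ uniform linearly independent vectors, of which they share $K-1$. So the scheme is private.

Databases $1,\dots,K$ return the symbols of both lists, and the others return the entrywise sum. Database $K+1$ also returns the sum of its list for $W_1$, which reveals the sum of its list for $W_2$ as well. The user learns $b_{e_3},\dots,b_{e_{K+1}}$ and then $K+1$ values of the polynomial $b_{e_1}(\alpha)+\alpha b_{e_2}(\alpha)$, which has degree at most $K$. This cancels all interference and leaves $K$ values of each $a_{f_i}$. The download of $NK+K^2+1$ symbols gives \eqref{eq:ringpir}.

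\subsection{The PFR scheme}
Identify $U$ with the exterior power $\Lambda^K\F^N$, so $\tL=\binom NK$. The user draws a uniform basis $e_1,\dots,e_N$ of $\F^N$ and puts $p_j=e_1+\alpha_je_2$.
\begin{itemize}
\item Database $j\in\{1,2\}$ receives $p_j$ and evaluates $\F^2\otimes(p_j\wedge\Lambda^{K-1}\F^N)$.
\item Database $j\ge3$ receives $\xi_j=v'\otimes p_j+v\otimes e_j$ and evaluates $\xi_j\wedge\Lambda^{K-1}\F^N$. This reveals
\begin{equation}\label{eq:ans}
b_{p_j\wedge\psi}(\alpha_j)+a_{e_j\wedge\psi}(\alpha_j)\qquad\text{for all }\psi\in\Lambda^{K-1}\F^N .
\end{equation}
\end{itemize}

\emph{Privacy:} In the standard basis of $\F^2$, the tensor $\xi_j$ is a pair of vectors obtained from $(p_j,e_j)$ by an invertible $2\times2$ matrix. So any two databases see a uniform tuple of two, three, or four linearly independent vectors, whatever the demand is.

\emph{Decoding:} For $J\subseteq[3:N]$ let $e_J$ be the wedge product of the $e_j$, $j\in J$. The user proceeds in three steps.
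\begin{enumerate}
\item Let $|J|=K-2$ and $\tau=e_1\wedge e_2\wedge e_J$. Databases $1$ and $2$ give their values of $a_\tau$ and $b_\tau$. So does each $j\in J$, by \eqref{eq:ans} with $\psi=e_1\wedge e_2\wedge e_{J\setminus\{j\}}$ and with $\psi=e_2\wedge e_J$. These $K$ values determine both polynomials.
\item Let $|J|=K-1$. With $\psi=e_J$, the databases in $J\cup\{1,2\}$ give $K+1$ values of $b_{e_1\wedge e_J}(\alpha)+\alpha b_{e_2\wedge e_J}(\alpha)$. This determines $b_{p_j\wedge e_J}(\alpha_j)$ for every $j$. Next, for $j\in J$ and $i\in\{1,2\}$ take $\psi=e_i\wedge e_{J\setminus\{j\}}$. The first term of \eqref{eq:ans} is known from step 1, so the user learns $a_{e_i\wedge e_J}(\alpha_j)$. Thus $a_{e_i\wedge e_J}$ is known up to a term $c_i\prod_{j\in J}(\alpha-\alpha_j)$. Databases $1$ and $2$ determine $c_1+\alpha_1c_2$ and $c_1+\alpha_2c_2$, and hence $c_1$ and $c_2$.
\item Let $|J|=K$. For $j\in J$ take $\psi=e_{J\setminus\{j\}}$. The first term of \eqref{eq:ans} is known from step 2, so the user obtains $K$ values of $a_{e_J}$.
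\end{enumerate}
The elements of $U$ treated in these steps form a basis, so $\tW_v$ is recovered.

\emph{Download:} Databases $1$ and $2$ send $2\binom{N-1}{K-1}$ symbols each. For $j\ge3$, the map $\psi\mapsto\xi_j\wedge\psi$ has kernel $p_j\wedge e_j\wedge\Lambda^{K-3}\F^N$ (zero if $K=2$), so its rank is $\binom{N-1}{K-1}+\binom{N-2}{K-2}$. The total is $(N+2)\binom{N-1}{K-1}+(N-2)\binom{N-2}{K-2}$. Dividing by $K\tL=N\binom{N-1}{K-1}$ gives $1+\delta^*$.

\subsection{Converse for linear schemes}
Consider a linear PFR scheme. Let the demand $v$ be uniform, and start the cyclic numbering at a uniformly random database. All dimensions below are divided by $\tL$ and averaged over these choices and the queries. Let
\[
I_j=\{y\in U:\ v'\otimes y+v\otimes z\in Q_j\text{ for some }z\},\qquad \mathcal I_S=\sum_{j\in S}\g_j\otimes I_j .
\]
Put $d=\dim I_1$, $c=\dim(I_1\cap\dots\cap I_{K+1})$, and $t=\dim\mathcal I_{[1:N]}$. By \eqref{eq:lindec} we have $D\ge K+t$. Since $\dim I_j=H(A_j|\tW_v)$, (F1) and correctness give $Nd\ge K$. Any $K+1$ columns satisfy a single linear relation, and all its coefficients are nonzero. Hence
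\begin{equation}\label{eq:r1}
\dim\mathcal I_{[1:K+1]}=(K+1)d-c\le t .
\end{equation}

\emph{1) Support of the interference.} Let $U_0=\sum_jI_j$ and $U'=\sum_{j\le N-K+1}I_j$. A nonzero functional on $\F^K$ that vanishes on the last $K-1$ columns maps $\mathcal I_{[1:N]}$ onto $U'$. Hence $\dim U'\le t-(K-1)d$. Next reduce $\mathcal I_{[1:N]}$ modulo $\F^K\otimes U'$. The kernel contains $\mathcal I_{[1:K+1]}$, because $N\ge2K$. The image has dimension at least $\dim(U_0/U')$, because the last $K-1$ columns are independent. So $\dim(U_0/U')\le t-(K+1)d+c$, and
\begin{equation}\label{eq:r2}
\dim U_0\le2t-2Kd+c .
\end{equation}

\emph{2) Use of all functions.} For $w\in\mathcal V$ let $P_j(w)=\{y:\ w\otimes y\in Q_j+Q_{j+1}\}$. In $P_j(w)$, choose a complement $C_j(w)$ of its intersection with $\sum_{w'\ne w}P_j(w')$. For fixed $j$ the $q+1$ spaces $C_j(w)$ are linearly independent, so their dimensions add up to at most $1$. By privacy, the mean of $\dim C_j(w)$ for fixed $w$ does not depend on the demand. Therefore $\dim C_j(v)\le1/(q+1)$ on average. For $w\ne v$ we have $P_j(w)\subseteq I_j+I_{j+1}\subseteq U_0$. Thus $U_1=U_0+\sum_jP_j(v)$ satisfies
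\begin{equation}\label{eq:r3}
\dim U_1\le\dim U_0+\frac N{q+1}.
\end{equation}

\emph{3) Relations.} The space $\mathcal R$ of tuples $(y_j)\in\bigoplus_jI_j$ with $\sum_j\g_j\otimes y_j=0$ has dimension $Nd-t$. For such a tuple choose $z_j$ with $v'\otimes y_j+v\otimes z_j\in Q_j$, and map the tuple to $\sum_j\g_j\otimes z_j$ in $\F^K\otimes(U/U_1)$. This linear map is well defined, since each $z_j$ is unique modulo $P_j(v)$. It is onto by \eqref{eq:lindec}.

Take a window of $K+1$ consecutive databases with relation $\sum_j\lambda_j\g_j=0$, and a vector $y$ that lies in all of their $I_j$. Then $(\lambda_jy)_j\in\mathcal R$. If $v'\otimes y+v\otimes z_j\in Q_j$ throughout the window, then $z_j-z_{j+1}\in P_j(v)\subseteq U_1$. Hence $(\lambda_jy)_j$ lies in the kernel of the map. The windows $[i:i+K]$, $i\in[1:N-K]$, give independent subspaces of $\mathcal R$, because their first nonzero coordinates differ. So
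\begin{equation}\label{eq:r4}
K(1-\dim U_1)\le Nd-t-(N-K)c .
\end{equation}

Combining \eqref{eq:r2}--\eqref{eq:r4}, and then using \eqref{eq:r1} and $N\ge2K$, we obtain
\[
K-\frac{KN}{q+1}\le(2K-1)t+(N-2K^2)d-(N-2K)c\le(N-1)t-K(N-2)d .
\]
With $d\ge K/N$ and $\delta\ge t/K$, this is the lower bound in \eqref{eq:ring}. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Chor} B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.
\bibitem{SJ-PIR} H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, 2017, arXiv:1602.09134.
\bibitem{MM} M.~Mirmohseni and M.~A. Maddah-Ali, ``Private function retrieval,'' arXiv:1711.04677, 2017.
\bibitem{SJ-PC} H.~Sun and S.~A. Jafar, ``The capacity of private computation,'' \emph{IEEE Trans. Inf. Theory}, 2019, arXiv:1710.11098.
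\bibitem{OK} S.~A. Obead and J.~Kliewer, ``Achievable rate of private function retrieval from MDS coded databases,'' in \emph{Proc. IEEE ISIT}, 2018, arXiv:1802.08223.
\bibitem{BU} K.~Banawan and S.~Ulukus, ``The capacity of private information retrieval from coded databases,'' \emph{IEEE Trans. Inf. Theory}, 2018, arXiv:1609.08138.
\bibitem{OLRK1} S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``Capacity of private linear computation for coded databases,'' in \emph{Proc. Allerton Conf.}, 2018, arXiv:1810.04230.
\bibitem{OLRK2} S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``Private function computation for noncolluding coded databases,'' arXiv:2003.10007, 2020.
\bibitem{Kumar} S.~Kumar, H.-Y. Lin, E.~Rosnes, and A.~Graell i Amat, ``Achieving maximum distance separable private information retrieval capacity with linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~7, 2019.
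\bibitem{DKSS} Z.~Dvir, S.~Kopparty, S.~Saraf, and M.~Sudan, ``Extensions to the method of multiplicities, with applications to Kakeya sets and mergers,'' \emph{SIAM J. Comput.}, vol.~42, no.~6, 2013.
\bibitem{GR} B.~Green and I.~Z. Ruzsa, ``On the arithmetic Kakeya conjecture of Katz and Tao,'' \emph{Period. Math. Hungar.}, 2019, arXiv:1712.02108.
\bibitem{Edmonds} J.~Edmonds, ``Matroids and the greedy algorithm,'' \emph{Math. Programming}, vol.~1, 1971.
\bibitem{Shah} N.~B. Shah, K.~V. Rashmi, and K.~Ramchandran, ``One extra bit of download ensures perfectly private information retrieval,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{Zhou} R.~Zhou, C.~Tian, H.~Sun, and T.~Liu, ``Capacity-achieving private information retrieval codes from MDS-coded databases with minimum message size,'' \emph{IEEE Trans. Inf. Theory}, 2020, arXiv:1903.08229.
\bibitem{Karpuk} D.~Karpuk, ``Private computation of systematically encoded data with colluding servers,'' in \emph{Proc. IEEE ISIT}, 2018, arXiv:1801.02194.
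\bibitem{FGHK} R.~Freij-Hollanti, O.~W. Gnilke, C.~Hollanti, and D.~A. Karpuk, ``Private information retrieval from coded databases with colluding servers,'' \emph{SIAM J. Appl. Algebra Geom.}, 2017, arXiv:1611.02062.
\bibitem{SJ-MDS} H.~Sun and S.~A. Jafar, ``Private information retrieval from MDS coded data with colluding servers: Settling a conjecture by Freij-Hollanti et al.,'' \emph{IEEE Trans. Inf. Theory}, 2018, arXiv:1701.07807.
\bibitem{STXZ} R.~Sun, R.~Tao, J.~Xu, and Y.~Zhang, ``A disguise-and-squeeze PIR scheme for the MDS-TPIR setting and beyond,'' arXiv:2603.10769, 2026.
\end{thebibliography}

\end{document}
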